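\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{pxfonts}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=0pt,topsep=4pt,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
\newcommand{\may}{\Diamondright}
\newcommand{\klone}{\texorpdfstring{KL$_1$}{KL1}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Valid}{\mathit{Valid}}
\newcommand{\Perm}{\mathit{Perm}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
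\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\infr}[4]{\mbox{\rn{#1}}\;\dfrac{\;#2\;}{\;#3\;}\;#4}

\title{A Lindstr\"om Theorem for Kant's Rules:\\
State-Based Conditional Extensions of KL$_1$ Have a Complete Calculus
Exactly When They Are Geometric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic \klone{} of Evans, Sergot and Stephenson, a Kantian rule is
entailed by others if adopting it changes no outcome. Presa, D'Asaro and
Badino recently gave a calculus that is complete for finite rule sets. We
determine which further forms of rule such a logic can admit. We allow any
transition relation on the subsets of a finite set of acts, together with
any condition on the final state. Such a procedure may test for absent acts,
retract acts, or demand what it does not license. Consider a language of
these procedures that contains \klone{} and is closed under renaming and
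under adding a condition. We prove that entailment from finite sets has a
sound and complete system of inference rules, effective or not, if and only
if each procedure is equivalent to a finite set of geometric implications.
After this translation six inference rules suffice. If every step adds a
single act, such a language is no more expressive than \klone. Among
languages with the same closure properties that contain simple permissions
and never retract, exactly two are maximal with a complete calculus, and
only the geometric one can require an act. The characterization extends to
first-order procedures on finite states, with inequalities and countable
disjunctions. For rules with equality-free first-order conditions it yields
finite geometric implications. Under answer set semantics, the corresponding
question leads to the largest substitution-closed propositional fragment,
containing facts and unary rules, in which uniform and strong equivalence
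coincide.
\end{abstract}

\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Conditional imperatives
$\cdot$ Geometric logic $\cdot$ Lindstr\"om theorem $\cdot$ Completeness
$\cdot$ Uniform equivalence

% ---------------------------------------------------------------------------
\section{Introduction}
% ---------------------------------------------------------------------------

The logics \klone, KL$_2$ and KL$_3$ of Evans, Sergot and
Stephenson~\cite{ESS20} treat a Kantian rule as a procedure for performing
acts. \klone{} has two forms of rule. An agent who performs every act in $B$
is required by the imperative $B\must C$ to perform some act in $C$, and is
allowed by the permissive $B\may C$ to perform any of them. As in
input/output logic~\cite{MvdT00}, a set $R$ of rules denotes an operation.
Its value $\out(R,A)$ consists of the sets of acts that can be reached from
the input $A$ and leave no imperative unfulfilled. A rule is entailed by $R$
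if adopting it does not alter this operation.

Presa, D'Asaro and Badino~\cite{PDB26} refuted the conjectured completeness
of the original calculus, and gave a calculus KL$_1^\vee$ that is sound and
complete for finite rule sets. They conclude that, within this scope,
inference among rules faithfully reflects what the rules do. Their proof
relies on particular features of \klone: acts accumulate, bodies are
positive, and an imperative licenses the acts it demands. The definition of
entailment needs none of these features. It applies equally to ``feel free
to stop doing $a$'' or ``unless you are doing $s$, feel free to do $q$''.

We therefore ask whether the forms of \klone{} are one choice among many, or
whether the existence of a complete calculus forces them. This is close to
the question of completeness that Kant himself raised. He claimed that no
form is missing from his table of judgements~\cite[A70/B95,
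A79/B105]{Kant}, and a completeness theorem for a fixed syntax does not
address a claim of that kind.

We show that the forms are forced, up to one extension: a head may list
conjunctions of acts, to be performed simultaneously. The rules we compare
are arbitrary state-based procedures, whose steps depend on the current
state and whose satisfaction depends on the final state. A \emph{language}
is a set of such procedures, each concerning finitely many acts, that
contains the simple permissions $\top\may a$ and is closed under renaming
and under prefixing ``if you are doing $b$''. Completeness always refers to
finite sets of premises. We prove the following.
\begin{enumerate}
\item A representation theorem (Section~\ref{sec:geometric}). Three
  postulates on outcomes characterize the procedures that are equivalent to
  sets of geometric implications.
\item A maximality theorem (Section~\ref{sec:maximality}), our main result.
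  A language containing \klone{} has a sound and complete calculus if and
  only if all its procedures are of this kind. If, in addition, every step
  adds one act, the language has exactly the expressive power of \klone.
\item A dichotomy that does not presuppose \klone{}
  (Section~\ref{sec:maximality}). Among languages that never retract an act,
  exactly two are maximal with a sound and complete calculus. One is
  geometric. The other allows negative conditions but cannot require an act.
\item A sound and complete calculus for finite geometric rules
  (Section~\ref{sec:calculus}), obtained by adapting KL$_1^\vee$.
\item Two first-order versions, over finite states
  (Section~\ref{sec:fo}). For arbitrary procedures invariant under
  permutations of constants we obtain geometric implications with
  inequalities and countable disjunctions. For rules with equality-free
  first-order conditions we obtain ordinary finite ones.
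\item An analogue for propositional answer set programs
  (Section~\ref{sec:asp}). Among the substitution-closed fragments
  containing facts and unary rules, we characterize those in which uniform
  and strong equivalence coincide.
\end{enumerate}

The main theorem has the shape of Lindstr\"om's characterization of
first-order logic~\cite{Lin69}, although the proofs are unrelated. The
closest result in the literature on Kant is due to Achourioti and van
Lambalgen~\cite{AvL11}, who defend the completeness of the table of
judgements by arriving at geometric logic from a semantics of inverse
limits. Their sentences are declarative, and their criterion is preservation
of truth. Our criterion is that procedures should have a calculus. Reading
geometric implications as forward-chaining rules is standard~\cite{BC05}.
Equivalence on all inputs is known in logic programming as uniform
equivalence~\cite{Sag88,Mah88}, and it is known to survive the addition of
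further rules for positive programs but not for programs in
general~\cite{EFW07}. That result and the results of~\cite{PDB26} concern
given forms of rule. Here the forms are derived from the requirement.

% ---------------------------------------------------------------------------
\section{Preliminaries}
\label{sec:prelim}
% ---------------------------------------------------------------------------

\subsection{Procedures}

Fix a countably infinite set of atoms, which stand for acts. A \emph{state}
is a finite set of atoms. We write $Y+c$ for $Y\cup\{c\}$. Inside a rule a
state is written as a conjunction, with $\top$ for the empty state.

\begin{definition}[Procedures]
A \emph{procedure} $\rho$ consists of a set $L_\rho$ of atoms, its
\emph{vocabulary}, a binary relation $\to$ on the finite subsets of
$L_\rho$, and a set $M$ of finite subsets of $L_\rho$. A pair of states is a
\emph{step} of $\rho$, written $Y\to_\rho Z$, if
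\[
Y\setminus L_\rho=Z\setminus L_\rho
\quad\text{and}\quad
Y\cap L_\rho\to Z\cap L_\rho .
\]
A state $X$ is a \emph{model} of $\rho$ if $X\cap L_\rho\in M$. We call
$\rho$ \emph{finitary} if $L_\rho$ is finite, and \emph{cumulative} if
$Y\subseteq Z$ for each of its steps.
\end{definition}

A step from a state to itself is \emph{idle}. Idle steps affect nothing, and
we ignore them. The vocabulary of a written rule is the set of atoms
occurring in it.

The rules of \klone{} are finitary cumulative procedures. For finite $B$ and
$C$, both $B\must C$ and $B\may C$ have the steps $Y\to Y+c$ with
$B\subseteq Y$ and $c\in C$. All states are models of $B\may C$. The models
of $B\must C$ are the states that meet $C$ or fail to include $B$. The empty
head is written $\bot$.

\subsection{Outcomes and entailment}

The steps of a set $R$ of procedures are the steps of its members, and its
models are their common models. A \emph{trace} is a finite sequence of
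consecutive steps, possibly empty. We write $Y\to_R^*Z$ if some trace of $R$
leads from $Y$ to $Z$. Braces around a single procedure are often omitted.

\begin{definition}[Outcomes and entailment]
The set of \emph{outcomes} of $R$ from a state $A$ is
\[
\out(R,A)=\{\,X\mid A\to_R^*X\text{ and $X$ is a model of }R\,\}.
\]
We write $R\equiv R'$, and call the sets \emph{equivalent}, if
$\out(R,A)=\out(R',A)$ for all states $A$. We write $R\models r$, and say
that $R$ \emph{entails} $r$, if $R\equiv R\cup\{r\}$.
\end{definition}

On \klone{} these are the notions of~\cite{ESS20}, with finite inputs as
in~\cite{PDB26}. A state $X$ is a model of $R$ exactly when
$X\in\out(R,X)$, so equivalent sets have the same models.

Call a pair of states $Y\to Z$ \emph{safe for $R$} if
$\out(R,Z)\subseteq\out(R,Y)$. Every step of $R$ is safe for $R$. Part (b)
of the next lemma extends~\cite[Prop.~15]{PDB26} to all procedures, by the
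same argument.

\begin{lemma}[Safe steps]\label{lem:safe}
Let $R$ and $Q$ be sets of procedures and $r$ a procedure.
\begin{enumerate}[label=(\alph*)]
\item If every model of $Q$ is a model of $R$ and every step of $Q$ is safe
  for $R$, then $\out(Q,A)\subseteq\out(R,A)$ for all $A$.
\item $R\models r$ if and only if every model of $R$ is a model of $r$ and
  every step of $r$ is safe for $R$. In particular, equivalent sets entail
  the same procedures.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A=X_0,\dots,X_n=X$ be a trace of $Q$ ending in a model of $Q$. Then
$X\in\out(R,X_n)\subseteq\dots\subseteq\out(R,X_0)$.

(b) If $R\equiv R\cup\{r\}$, the two sets have the same models and the same
safe pairs, which gives both conditions. Conversely, the first condition
gives $\out(R,A)\subseteq\out(R\cup\{r\},A)$, and (a) with $Q=R\cup\{r\}$
gives the other inclusion.
\end{proof}

\subsection{Languages and calculi}

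For an atom $b\notin L_\rho$, the \emph{hypothetical} procedure
$b\Rightarrow\rho$ says ``if you are doing $b$, follow $\rho$''. Its
vocabulary is $L_\rho+b$. Its steps are the steps of $\rho$ from states
containing $b$. Its models are the models of $\rho$ and the states that omit
$b$. For a state $A$ disjoint from $L_\rho$, we define $A\Rightarrow\rho$ by
iteration. On a rule of \klone{} this operation enlarges the body.

\begin{definition}[Languages]\label{def:language}
A \emph{language} is a set of finitary procedures that contains
$\top\may a$ for an atom $a$, is closed under permutations of the atoms, and
contains $b\Rightarrow\rho$ whenever it contains $\rho$ and
$b\notin L_\rho$. It is \emph{cumulative} if all its members are.
\end{definition}

Every language contains all permissives $B\may c$ with $c\notin B$, and
\klone{} is a language.

A \emph{calculus} for a set $\LL$ of procedures is any set of inferences
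$(Q,r)$, with premises $Q\subseteq\LL$ and conclusion $r\in\LL$. We write
$R\vdash r$ if $r$ lies in the least superset of $R$ closed under the
inferences. The calculus is \emph{sound and complete} if $R\vdash r$ is
equivalent to $R\models r$ for all finite $R\subseteq\LL$ and all
$r\in\LL$. The inferences need not be schematic or effectively given, and
they may have infinitely many premises.

\begin{lemma}[Existence of a calculus]\label{lem:calculus}
For any set $\LL$ of procedures the following are equivalent, where $R,R',S$
range over finite subsets of $\LL$ and $r$ over its members.
\begin{enumerate}[label=(\alph*)]
\item $\LL$ has a sound and complete calculus.
\item Entailment is \emph{monotone}: $R\models r$ implies
  $R\cup S\models r$.
\item Equivalence is \emph{compositional}: $R\equiv R'$ implies
  $R\cup S\equiv R'\cup S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Derivability is monotone, so (a) implies (b). Taking $R'=R\cup\{r\}$ shows
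that (c) implies (b). Now assume (b).

If $R\equiv R'$, then $R$ entails each member of $R'$ by
Lemma~\ref{lem:safe}(b), and so does every finite superset of $R$ in $\LL$.
Adding these members one at a time gives $R\cup S\equiv R\cup R'\cup S$. By
symmetry, (c) follows.

For (a), take all inferences $(Q,r)$ with $Q$ finite and $Q\models r$. This
calculus is complete. If $R$ entails every premise of such an inference,
then $R\equiv R\cup Q$ and $R\cup Q\models r$, both by (b). Hence
$R\models r$ by Lemma~\ref{lem:safe}(b), which proves soundness.
\end{proof}

% ---------------------------------------------------------------------------
\section{Three Obstructions to Completeness}
\label{sec:obstructions}
% ---------------------------------------------------------------------------

\begin{example}\label{ex:three}
In each of the following cases $R\models r$, but $R\cup S\not\models r$.
\begin{enumerate}[label=(\roman*)]
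\item \emph{Retraction.} Let $R=\{a\wedge z\must\bot\}$ and $r=a\may z$. Let
  $S$ consist of a permission to remove $a$. From the input $\{a\}$,
  adopting $r$ creates the outcome $\{z\}$.
\item \emph{A demand without a licence.} Let $\pi$ have no steps, and let
  its models be the states containing $q$. Take $R=\{\pi,\ q\may z\}$,
  $r=\top\may z$ and $S=\{z\may q\}$. From the empty input, adopting $r$
  creates the outcome $\{q,z\}$.
\item \emph{A negative condition.} Let $R=\{\top\must s,\ s\may b\}$ and
  $r=\top\may b$. Let $S$ consist of a permission to add $q$ when $b$ is
  present and $s$ is absent. From the empty input, adopting $r$ creates the
  outcome $\{b,q,s\}$.
\end{enumerate}
In (i), $R\models r$ because the steps of $r$ lead to states from which $R$
has no outcome. In (ii) and (iii), $R\models r$ because $R$ can add the head
of $r$ to any of its models.
\end{example}

The following postulates exclude these three cases in turn. They mention
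outcomes only, so they are invariant under equivalence.

\begin{definition}[Postulates]
A set $R$ of procedures satisfies
\begin{itemize}
\item \emph{Inclusion} if $X\in\out(R,A)$ implies $A\subseteq X$;
\item \emph{Fulfilment} if, whenever $Y\subseteq X$ and $X$ is a model of
  $R$, some $T\in\out(R,Y)$ has $T\subseteq X$;
\item \emph{Persistence} if, whenever $X\in\out(R,A)$, $A\subseteq A'$ and
  $Z\supseteq X\cup A'$ is a model of $R$, some $T\in\out(R,A')$ has
  $X\subseteq T\subseteq Z$.
\end{itemize}
\end{definition}

We shall often use the case $Z=X$ of Persistence:
\begin{equation}\label{eq:P0}
X\in\out(R,A)\ \text{ and }\ A\subseteq A'\subseteq X
\quad\text{imply}\quad X\in\out(R,A').
\end{equation}

An arbitrary procedure may mix the features of Example~\ref{ex:three}, and
it may use them harmlessly. For instance, a procedure that requires $s$, and
may both add and remove $s$, is equivalent to $\top\must s$. So the examples
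alone do not settle which languages have a calculus. We must turn every
violation of a postulate into a failure of monotonicity, and show that
procedures which satisfy the postulates separately cause no failure when
combined.

% ---------------------------------------------------------------------------
\section{Geometric Rules}
\label{sec:geometric}
% ---------------------------------------------------------------------------

In this section vocabularies and rule sets may be infinite. States remain
finite.

\begin{definition}[Geometric rules]
A \emph{geometric rule} is an expression $B\must\DD$, where $B$ is a state
and $\DD$ is a set of states, read as a disjunction of conjunctions. Its
steps are $Y\to Y\cup D$ for $B\subseteq Y$ and $D\in\DD$. A state is a
model of the rule if it fails to include $B$ or includes some $D\in\DD$. The
rule is \emph{finite} if $\DD$ is. We abbreviate $B\must\{\emptyset,D\}$ by
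$B\may\bigwedge D$.
\end{definition}

An imperative of \klone{} is a geometric rule whose disjuncts are
singletons. A permissive is obtained by adding the disjunct $\emptyset$.
Geometric rules are strictly more expressive. Every state is a model of
$\top\may\bigwedge\{p,q\}$, and its outcomes from $\emptyset$ are
$\emptyset$ and $\{p,q\}$. An equivalent set of \klone{} rules would pass
through $\{p\}$ or $\{q\}$, which would be a further outcome.

\begin{lemma}[cf.~{\cite[Lemmas~3 and~19]{PDB26}}]\label{lem:geo}
Every set $G$ of geometric rules satisfies the three postulates.
\end{lemma}

\begin{proof}
Inclusion holds because $G$ is cumulative. For Fulfilment, let $Y$ be
included in a model $X$. If $Y$ violates a rule $B\must\DD$ of $G$, then
some $D\in\DD$ is included in $X$ and not in $Y$. Step to $Y\cup D$ and
repeat. Since $X$ is finite, we reach a model inside $X$.

Adding $A'$ to each state of a trace shows that
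\begin{equation}\label{eq:replay}
A\to_G^*X\ \text{ and }\ A\subseteq A'
\quad\text{imply}\quad A'\to_G^*A'\cup X .
\end{equation}
Persistence follows by applying Fulfilment to $A'\cup X\subseteq Z$.
\end{proof}

For a procedure $\rho$, put
\[
G_\rho=\{\,A\must\out(\rho,A)\mid A\subseteq L_\rho\text{ finite}\,\}.
\]
If $\rho$ is finitary, this is a finite set of finite geometric rules.

\begin{proposition}[Representation]\label{prop:rep}
The following are equivalent for a procedure $\rho$:
(i)~$\rho$ satisfies the three postulates;
(ii)~$\rho\equiv G_\rho$;
(iii)~$\rho$ is equivalent to some set of geometric rules.
If these hold, $\rho$ is finitary, and all its steps have the form
$Y\to Y+c$, then $\rho$ is equivalent to a finite set of \klone{} rules.
\end{proposition}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{lem:geo}.
Assume (i) and write $L=L_\rho$.

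Every model of $\rho$ is a model of $G_\rho$, by Fulfilment. If $X$ is a
model of $G_\rho$, the rule with body $X\cap L$ gives
$T\in\out(\rho,X\cap L)$ with $T\subseteq X\cap L$. By Inclusion
$T=X\cap L$, so $X$ is a model of $\rho$. Thus the models agree.

Also by Inclusion, the outcomes of $\rho$ from $Y$ are the states $Y\cup X$
with $X\in\out(\rho,Y\cap L)$, and $G_\rho$ reaches each of them in one
step. For the other inclusion, by Lemma~\ref{lem:safe}(a), it suffices to
prove that the steps of $G_\rho$ are safe for $\rho$:
\begin{equation}\label{eq:safe}
A\subseteq Y\ \text{ and }\ X\in\out(\rho,A)
\quad\text{imply}\quad \out(\rho,Y\cup X)\subseteq\out(\rho,Y).
\end{equation}
Let $Z\in\out(\rho,Y\cup X)$. Then $Z$ is a model including $Y\cup X$.
Persistence and Inclusion give $T\in\out(\rho,Y)$ with
$Y\cup X\subseteq T\subseteq Z$. By~\eqref{eq:P0}, $Z\in\out(\rho,T)$, and
hence $Z\in\out(\rho,Y)$. This proves (ii).

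For the last claim, put $C_A=\{c\notin A\mid A\to_\rho A+c\}$ for
$A\subseteq L$. Let $K$ contain $A\may C_A$ for every $A\subseteq L$, and
$A\must C_A$ for every $A\subseteq L$ that is not a model of $\rho$. If a
model $X$ of $\rho$ includes such a non-model $A$, the first step of a trace
supplied by Fulfilment adds an atom of $C_A\cap X$. If $X$ is not a model of
$\rho$, it violates the imperative with body $X\cap L$. So $K$ and $\rho$
have the same models.

Every step of $\rho$ is a step of $K$. Conversely, consider a step
$Y\to Y+c$ of $K$, with $A\subseteq Y$ and $c\in C_A$, and let
$Z\in\out(\rho,Y+c)$. Fulfilment and Inclusion give
$X\in\out(\rho,A+c)\subseteq\out(\rho,A)$ with $c\in X\subseteq Z$. Then
$Z\in\out(\rho,Y\cup X)$ by~\eqref{eq:P0}, and $Z\in\out(\rho,Y)$
by~\eqref{eq:safe}. The step is therefore safe for $\rho$, and
$K\equiv\rho$.
\end{proof}

The next proposition allows such replacements to be made simultaneously,
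even when the procedures replaced retract acts or test for their absence.

\begin{proposition}[Combination]\label{prop:comb}
If $R_i\equiv G_i$ for $i=1,\dots,n$, where each $G_i$ is a set of geometric
rules, then $\bigcup_iR_i\equiv\bigcup_iG_i$.
\end{proposition}

\begin{proof}
The sets $R=\bigcup_iR_i$ and $G=\bigcup_iG_i$ have the same models. Suppose
that $Y\to Z$ is a step of $R_i$ or of $G_i$, and that $X\in\out(G,Z)$. Then
$X$ is a model of $G_i$ including $Z$, so Lemma~\ref{lem:geo} gives
$T\in\out(G_i,Z)$ with $Z\subseteq T\subseteq X$. Since $R_i\equiv G_i$, the
step is safe for both sets. Using~\eqref{eq:P0} for $G$, we obtain
\begin{equation}\label{eq:comb}
Y\to_{R_i}^*T,\qquad Y\to_{G_i}^*T,\qquad Z\subseteq T\subseteq X,
\qquad X\in\out(G,T).
\end{equation}
In particular $X\in\out(G,Y)$. So the steps of $R$ are safe for $G$, and
$\out(R,A)\subseteq\out(G,A)$ for all $A$.

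Conversely, let $X\in\out(G,Y)$. We prove $X\in\out(R,Y)$ by induction on
$|X\setminus Y|$. The case $X=Y$ is clear. Otherwise apply~\eqref{eq:comb}
to the first non-idle step $Y\to Z$ of a trace of $G$ from $Y$ to $X$. Here
$Y\subsetneq T$, so $X\in\out(R,T)$ by induction, and $Y\to_R^*T$.
\end{proof}

\begin{corollary}\label{cor:sufficient}
If each member of a set $\LL$ of procedures satisfies the three postulates,
then $\LL$ has a sound and complete calculus.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:rep} and~\ref{prop:comb}, each finite
$R\subseteq\LL$ is equivalent to $G_R=\bigcup_{\rho\in R}G_\rho$. If
$R'\equiv R$, then also $R'\equiv G_R$, and Proposition~\ref{prop:comb}
gives $R\cup S\equiv G_R\cup G_S\equiv R'\cup S$. Apply
Lemma~\ref{lem:calculus}.
\end{proof}

% ---------------------------------------------------------------------------
\section{Maximality}
\label{sec:maximality}
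% ---------------------------------------------------------------------------

\subsection{Deriving the postulates}

In this subsection $\LL$ is a language with monotone entailment that either
is cumulative or contains a prohibition $a\must\bot$. The letter $R$ stands
for an arbitrary finite subset of $\LL$. Each argument constructs an
entailed permissive and then transfers the entailment to a larger rule set.

\begin{lemma}[Inclusion]\label{lem:I}
$R$ satisfies Inclusion. Hence, in a trace of $R$ that ends in a model,
every state is included in the last one.
\end{lemma}

\begin{proof}
Only the non-cumulative case needs proof. Suppose $X\in\out(R,A)$ and
$a\in A\setminus X$. Choose $z$ outside $A$ and the vocabularies of $R$. The
rule $k=(a\wedge z\must\bot)$ belongs to $\LL$ and entails $r=a\may z$, so
$R\cup\{k\}\models r$. With $r$, we can add $z$ to $A$ and then follow $R$
to the model $X+z$. Without $r$, no step adds $z$. This is a contradiction.
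\end{proof}

\begin{lemma}[Fulfilment]\label{lem:F}
$R$ satisfies Fulfilment.
\end{lemma}

\begin{proof}
Suppose that some subset of a model $X$ has no outcome included in $X$, and
let $Y$ be a maximal such subset. Then $Y$ is not a model. Choose a finite
set $L$ that includes $X$ and the vocabularies of $R$, and an atom
$z\notin L$. Put
\[
K=\{\,Y\wedge u\may z\mid u\in L\setminus Y\,\},\qquad
r=Y\may z,\qquad
S=\{\,z\may u\mid u\in X\setminus Y\,\}.
\]

We claim that $R\cup K\models r$. Let $Y\subseteq W$, $z\notin W$ and
$V\in\out(R\cup K,W+z)$. No step removes $z$, so the steps of $K$ in the
trace are idle, and $V\setminus\{z\}\in\out(R,W)$. Thus $V\cap L$ is a model
of $R$, and it includes $Y$ by Lemma~\ref{lem:I}. As $Y$ is not a model, the
inclusion is proper. Some rule of $K$ therefore adds $z$ to
$V\setminus\{z\}$, and $V\in\out(R\cup K,W)$. The claim follows from
Lemma~\ref{lem:safe}(b).

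From $Y$, the rules $r$ and $S$ reach the model $X+z$. By monotonicity there
is a trace of $R\cup K\cup S$ from $Y$ to $X+z$. Let $W$ be the state at
which it first adds $z$. The earlier steps are steps of $R$, so
$Y\to_R^*W$. A rule of $K$ applies at $W$, so $Y\subsetneq W$. Finally
$W\subseteq X$, by Lemma~\ref{lem:I} for $R\cup K\cup S$. By the maximality
of $Y$, some outcome of $R$ from $W$ is included in $X$. It is also an
outcome from $Y$, a contradiction.
\end{proof}

For Persistence the language must be able to require an act. An
\emph{obligation} is a cumulative procedure whose models are not closed
under subsets. The simplest one is $\top\must s$.

\begin{lemma}[Performing an act early]\label{lem:early}
Suppose that $\LL$ contains an obligation. If $X\in\out(R,A)$ and
$s\in X\setminus A$, then $X\in\out(R\cup\{A\may s\},A+s)$.
\end{lemma}

\begin{proof}
Let $L$ be a finite set including $X$ and the vocabularies of $R$. By
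Lemma~\ref{lem:I}, $A\subseteq L$. Let $\omega\in\LL$ be an obligation.
Passing from a non-model to a larger model one atom at a time, we find a
non-model $N\subseteq L_\omega$ and an atom $e\in L_\omega\setminus N$ such
that $N+e$ is a model. After renaming $\omega$, we may assume that $e=s$ and
$L_\omega\cap L=\{s\}$. Choose $b\notin L\cup L_\omega$ and put
\begin{gather*}
K=\{A\Rightarrow\omega\}\cup
  \{\,A\wedge N\wedge u\may b\mid u\in L_\omega\setminus N\,\},\\
r=A\wedge N\may b,\qquad S=\{\,b\Rightarrow\rho\mid\rho\in R\,\}.
\end{gather*}

First, $K\models r$. An outcome of $K$ from a state including $A\cup N$
again includes $A\cup N$, so it is a model of $\omega$ and contains an atom
of $L_\omega\setminus N$. No step of $K$ depends on the presence of $b$.
Hence $b$ can be added by $K$ at the end of the trace instead of by $r$ at
its beginning, and the steps of $r$ are safe for $K$.

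From $A\cup N$, we can add $b$ by $r$ and then use $S$ to copy a trace of
$R$ from $A$ to $X$. This reaches $V=X\cup N\cup\{b\}$. Since
$V\cap L_\omega=N+s$, the state $V$ is a model of $K\cup S$. By
monotonicity, some trace of $K\cup S$ leads from $A\cup N$ to $V$.

All states of this trace are included in $V$, by Lemma~\ref{lem:I}. No step
removes $b$ or an atom of $N$. Therefore each non-idle step of
$A\Rightarrow\omega$ adds just $s$, at a state including $A$. Moreover, the
only rule that can add $b$ is $A\wedge N\wedge s\may b$. Until that happens
$S$ is inactive, so $b$ is added at the state $A\cup N\cup\{s\}$. Delete $N$
and $b$ from the remaining states. The result is a trace of
$R\cup\{A\may s\}$ from $A+s$ to $X$.
\end{proof}

If $R$ is cumulative, the extra permissive is never used. In general $R$
might retract $s$ and depend on that permissive to restore it. We remove
this dependence by an extremal argument.

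\begin{lemma}[Persistence]\label{lem:P}
If $\LL$ contains an obligation, then $R$ satisfies Persistence.
\end{lemma}

\begin{proof}
We first prove~\eqref{eq:P0}. Fix $X$ and call a state $Y$ \emph{good} if
$X\in\out(R,Y)$. Good states are subsets of $X$. Suppose that some good
state has a superset within $X$ that is not good, and let $A$ be a maximal
such good state. Then:
\begin{itemize}
\item[($*$)] if $Y\supsetneq A$ is good, so is every state between $Y$ and
  $X$.
\end{itemize}
Choose $s\notin A$ in a state between $A$ and $X$ that is not good. By
($*$), $A+s$ is not good.

We claim that every $V\supseteq A+s$ from which $R\cup\{A\may s\}$ reaches
$X$ is good. By Lemma~\ref{lem:early}, the case $V=A+s$ is then a
contradiction. We use induction on the number of steps of $A\may s$ in the
trace. If there are none, the claim is clear. Otherwise let $W\to W+s$ be
the first, so that $V\to_R^*W$ and $A\subseteq W$. By induction $W+s$ is
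good, and in particular $W\subseteq X$. Lemma~\ref{lem:F} gives
$T\in\out(R,W)$ with $T\subseteq X$. As $T$ is an outcome of $R$ from both
$W$ and $V$, Lemma~\ref{lem:I} yields
\[
T\supseteq W\cup V\supseteq W+s .
\]
By ($*$), $T$ is good. Since $V\to_R^*T$, so is $V$. This
proves~\eqref{eq:P0} for every finite subset of $\LL$.

Now let $X\in\out(R,A)$ and $A\subseteq A'$, and let $Z\supseteq X\cup A'$
be a model of $R$. Put $R'=R\cup\{X\may u\mid u\in Z\setminus X\}$. Then
$Z\in\out(R',A)$, and~\eqref{eq:P0} for $R'$ gives a trace of $R'$ from $A'$
to $Z$. Let $W$ be the state at which this trace first uses one of the added
rules, or $W=Z$ if it uses none. Then $A'\to_R^*W$ and
$X\subseteq W\subseteq Z$. Lemmas~\ref{lem:I} and~\ref{lem:F} give
$T\in\out(R,W)\subseteq\out(R,A')$ with $X\subseteq T\subseteq Z$.
\end{proof}

\subsection{The maximal languages}

\begin{theorem}[Maximality]\label{thm:main}
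For a language $\LL$ that contains \klone, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\LL$ has a sound and complete calculus.
\item Each procedure in $\LL$ satisfies Inclusion, Fulfilment and
  Persistence.
\item Each procedure in $\LL$ is equivalent to a finite set of finite
  geometric rules.
\end{enumerate}
If these hold and all steps of members of $\LL$ have the form $Y\to Y+c$,
then every finite subset of $\LL$ is equivalent to a finite set of \klone{}
rules.
\end{theorem}

\begin{proof}
\klone{} contains a prohibition and an obligation. Hence (a) implies (b) by
Lemmas~\ref{lem:calculus}, \ref{lem:I}, \ref{lem:F} and~\ref{lem:P}. The
converse is Corollary~\ref{cor:sufficient}. Proposition~\ref{prop:rep} gives
the equivalence of (b) and (c). It also gives the last claim for single
procedures, and Proposition~\ref{prop:comb} extends that claim to finite
sets.
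\end{proof}

The finitary procedures that satisfy the postulates form a language. Indeed,
$\rho\equiv G_\rho$ implies
$(b\Rightarrow\rho)\equiv\{b\Rightarrow g\mid g\in G_\rho\}$, since none of
these procedures changes $b$. So there is a largest language extending
\klone{} that has a sound and complete calculus. Membership in it is
decidable, because $\rho\equiv G_\rho$ need only be checked on the subsets
of $L_\rho$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
A cumulative language has a sound and complete calculus if and only if at
least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item each of its procedures is equivalent to a finite set of finite
  geometric rules;
\item the models of each of its procedures are closed under subsets.
\end{enumerate}
Exactly two cumulative languages are therefore maximal among those with such
a calculus.
\end{theorem}

\begin{proof}
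If there is such a calculus and (b) fails, the language contains an
obligation. Then (a) follows from Lemmas~\ref{lem:I}, \ref{lem:F}
and~\ref{lem:P} and Proposition~\ref{prop:rep}.

Condition (a) is sufficient by Corollary~\ref{cor:sufficient}. Assume (b),
and let $R\models r$, $Y\to_rZ$ and $X\in\out(R\cup S,Z)$. Then
$Z\subseteq X$, so $Z$ is a model of $R$, and
$Z\in\out(R,Z)\subseteq\out(R,Y)$. Hence $X\in\out(R\cup S,Y)$. By
Lemma~\ref{lem:safe}(b), entailment is monotone.

Each of the two conditions defines a language of finitary cumulative
procedures. Only the first contains $\top\must s$. Only the second contains
the permission to add $q$ when $s$ is absent, since that permission violates
Persistence.
\end{proof}

\begin{remark}[Robustness]\label{rem:robust}
In all the tests above, the entailed rule is a permissive $B\may c$. The
negative halves of both theorems therefore hold even for calculi that are
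only required to be sound and complete for such conclusions. On the other
hand, they do not concern nonmonotonic proof systems, in which an inference
may inspect the whole set of premises.
\end{remark}

\subsection{The hypotheses}

Theorem~\ref{thm:dichotomy} fails without cumulativity. Consider the
language of all finitary procedures for which every state is a model. Here
$\out$ is reachability, so equivalence is compositional, although Inclusion
fails. This language satisfies (b) but is contained in neither maximal
cumulative language.

Closure under hypotheticals cannot be dropped from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
For distinct atoms $p,q$, let $\nu_{pq}$ be the procedure that may add $p$
at any state, may add $q$ when $p$ is absent, and has every state as a
model. It violates Persistence. Nevertheless entailment is monotone in the
set consisting of \klone{} and all $\nu_{pq}$.
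\end{proposition}

\begin{proof}
The state $\{p,q\}$ is an outcome of $\nu_{pq}$ from $\emptyset$ but not
from $\{p\}$, contrary to~\eqref{eq:P0}.

For a finite set $R$ and a state $A$, form a set $R_A$ of \klone{} rules by
replacing each $\nu_{pq}$ with $\top\may p$ and, if $p\notin A$, also
$\top\may q$. Then $\out(R,A)=\out(R_A,A)$. The inclusion from left to right
is clear. Given $X\in\out(R_A,A)$, first add each $q\in X$ such that
$\nu_{pq}\in R$ for some $p\notin A$ and $q$ is the first index of no member
of $R$. These are steps of $R$, as no first index is added. The trace of
$R_A$ can then be replayed in $R$: each use of a new rule $\top\may q$ is
idle or adds a first index.

Let $R\models r$ and $R'=R\cup\{r\}$. The sets $R\cup S$ and $R'\cup S$ have
the same models, so it suffices to show that any $X\in\out(R'\cup S,A)$ is
reachable from $A$ under $R_A\cup S_A$. By~\eqref{eq:replay}, there is a
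largest subset $W$ of $X$ that is so reachable. If $W\neq X$, some rule of
$\{r\}_A$ adds an atom $c\in X\setminus W$ at $W$. Put $Y=A$ if $r$ is one
of the $\nu_{pq}$, and $Y=W$ otherwise. In both cases $Y\to Y+c$ is a step
of $R'_Y$. Lemma~\ref{lem:geo} gives $T\in\out(R'_Y,Y)=\out(R_Y,Y)$ with
$c\in T\subseteq X$. As $R_Y\subseteq R_A$, we get $T\subseteq W$, a
contradiction.
\end{proof}

% ---------------------------------------------------------------------------
\section{Completeness for Geometric Rules}
\label{sec:calculus}
% ---------------------------------------------------------------------------

The calculus supplied by Lemma~\ref{lem:calculus} merely lists the valid
inferences. Figure~\ref{fig:calculus} gives an explicit one. Both the rules
and the proof below are adapted from~\cite[\S\S4--6]{PDB26}, with
conjunctions of acts serving as intermediaries.

\begin{figure}[t]
\hrule\vspace{10pt}
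\centering
$\infr{id}{-}{A\must\{D\}}{D\subseteq A}\qquad\quad
 \infr{si}{A\must\DD}{A'\must\DD}{A\subseteq A'}$\\[10pt]
$\infr{may-must}{A\must\DD}{A\may\bigwedge D}{D\in\DD}\qquad
 \infr{union}{A\must\DD\quad A\may\bigwedge D}{A\must\DD\cup\{D\}}{}$\\[10pt]
$\infr{must-trans}{A\must\DD\qquad A\cup D\must\CC\ \text{ for all }D\in\DD}
 {A\must\CC}{}$\\[10pt]
$\infr{may-trans-disj}{A\cup C\must\DD\qquad
 A\may\bigwedge D\text{ and }A\cup D\may\bigwedge C\ \text{ for all }D\in\DD}
 {A\may\bigwedge C}{}$
\caption{Inference rules for finite geometric rules. In the last two, $\DD$
may be empty.}
\label{fig:calculus}
\vspace{4pt}\hrule
\end{figure}

\begin{theorem}[Soundness and completeness]\label{thm:complete}
Let $G$ be a finite set of finite geometric rules and $g$ a finite geometric
rule. Then $G\models g$ if and only if $g$ is derivable from $G$ by the
rules of Fig.~\ref{fig:calculus}.
\end{theorem}

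\begin{proof}
Write $\Valid(A,\DD)$ if every model of $G$ that includes $A$ includes a
member of $\DD$. Write $\Perm(A,D)$ if $\out(G,Y\cup D)\subseteq\out(G,Y)$
for all $Y\supseteq A$. Both properties survive enlarging $A$. By
Lemma~\ref{lem:safe}(b), $G\models A\must\DD$ if and only if $\Valid(A,\DD)$
and $\Perm(A,D)$ for every $D\in\DD$. In particular,
$G\models A\may\bigwedge D$ if and only if $\Perm(A,D)$.

\emph{Soundness.} The first four rules clearly preserve entailment by $G$,
and \rn{must-trans} preserves $\Valid$. For the last two rules it remains to
prove $\Perm(A,C)$, where $C\in\CC$ in the case of \rn{must-trans}. Let
$Y\supseteq A$ and $X\in\out(G,Y\cup C)$. The first premise gives $D\in\DD$
with $D\subseteq X$. The premises also give $\Perm(A\cup D,C)$ and
$\Perm(A,D)$. With~\eqref{eq:P0} we obtain
\[
X\in\out(G,Y\cup D\cup C)\subseteq\out(G,Y\cup D)\subseteq\out(G,Y).
\]

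\emph{Completeness.} It suffices to prove the two claims below. Each is
proved by induction on the number of atoms that occur in heads of $G$ but
not in $A$.

(1) \emph{If $\Valid(A,\DD)$, and $A\may\bigwedge D$ is derivable for all
$D$ in the finite set $\DD$, then $A\must\DD$ is derivable.} If $A$ is a
model of $G$, it includes some $D\in\DD$, and we use \rn{id} and \rn{union}.
Otherwise $A$ violates a rule $B\must\CC$ of $G$, and \rn{si} gives
$A\must\CC$. No $C\in\CC$ is included in $A$, so \rn{si} and the induction
hypothesis give $A\cup C\must\DD$ for each of them. Apply \rn{must-trans}.

(2) \emph{If $\Perm(A,C)$, then $A\may\bigwedge C$ is derivable.} If
$C\subseteq A$, use \rn{id} and \rn{may-must}. Otherwise let $\DD$ consist
of the states $D\not\subseteq A$ that are disjuncts of a rule of $G$ whose
body is included in $A$. For $D\in\DD$, we derive $A\may\bigwedge D$ by
\rn{si} and \rn{may-must}, and $A\cup D\may\bigwedge C$ by induction.

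Let $X\supseteq A\cup C$ be a model of $G$. Fulfilment gives
$T\in\out(G,A\cup C)\subseteq\out(G,A)$ with $T\subseteq X$. Since
$C\subseteq T$, we have $T\neq A$. The first non-idle step from $A$ towards
$T$ adds a member of $\DD$, which is then included in $X$. Thus
$\Valid(A\cup C,\DD)$. By \rn{si} and (1) we derive $A\cup C\must\DD$, and
\rn{may-trans-disj} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $\LL$ be a language that contains \klone{} and has a sound and complete
calculus. For finite $R\subseteq\LL$ and $r\in\LL$, we have $R\models r$ if
and only if every member of $G_r$ is derivable from
$G_R=\bigcup_{\rho\in R}G_\rho$ by the rules of Fig.~\ref{fig:calculus}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Propositions~\ref{prop:rep}
and~\ref{prop:comb}, $R\models r$ amounts to $G_R\equiv G_R\cup G_r$. By
Lemma~\ref{lem:safe}(b), this holds exactly when $G_R$ entails each member
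of $G_r$. Apply Theorem~\ref{thm:complete}.
\end{proof}

% ---------------------------------------------------------------------------
\section{Quantified Rules and Answer Sets}
% ---------------------------------------------------------------------------

\subsection{Quantified rules}
\label{sec:fo}

KL$_3$ adds variables and existential heads to Kant's rules. We now
determine the admissible forms at that level. Our setting is defined
independently of the particular treatment of witnesses in~\cite{ESS20}, and
we make no claim that the calculi in this subsection are effective.

Fix countably many constants and countably many predicates of each arity,
including arity zero, with all these supplies infinite. Atoms are now ground
atomic formulas. A procedure is \emph{generic} if its vocabulary consists of
all atoms over a finite set of predicates, and its steps and models are
invariant under permutations of the constants. It need not be definable or
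computable.

A \emph{quantified geometric rule} has the form
\[
B(\bar x)\must\textstyle\bigvee_i\exists\bar y_i\,D_i(\bar x,\bar y_i),
\]
where the disjunction is countable, and $B$ and the $D_i$ are finite
conjunctions of constant-free atomic formulas and inequalities. It has the
steps and models of the set of its ground instances. There is one instance
for each $\bar a$ satisfying the inequalities of $B$. Its body consists of
the atoms of $B(\bar a)$. Its disjuncts are the sets of atoms of the
$D_i(\bar a,\bar c)$ whose inequalities hold, where the witnesses $\bar c$
are arbitrary constants. Permissives are again obtained by adding an empty
disjunct.

A \emph{first-order language} is a set of generic procedures with two
properties. It contains all quantified rules $B\may c$, $B\must c$ and
$B\must\bot$, where $B$ may contain inequalities and $c$ is an atomic
formula whose variables occur in atoms of $B$. And it is closed under
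$\rho\mapsto(b\Rightarrow\rho)$ for nullary $b\notin L_\rho$.

\begin{theorem}[First-order maximality]\label{thm:fo}
A first-order language has a sound and complete calculus if and only if each
of its procedures is equivalent to a possibly infinite set of quantified
geometric rules.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:geo} and
Corollary~\ref{cor:sufficient}. For necessity, it is enough to prove the
three postulates. Then $\rho\equiv G_\rho$, and by genericity $G_\rho$ is
the set of ground instances of the rules
\[
\delta(\bar x)\wedge A(\bar x)\must
\textstyle\bigvee_{X\in\out(\rho,A)}\exists\bar y\,
\bigl(\delta(\bar x,\bar y)\wedge X(\bar x,\bar y)\bigr).
\]
Here $\delta$ says that its arguments are distinct, $\bar x$ replaces the
constants of $A$, and $\bar y$ replaces the other constants of $X$.

We repeat the proofs of Lemmas~\ref{lem:I}--\ref{lem:P}. We take $L$ to be
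the set of all atoms over the finitely many predicates concerned, and $z,b$
to be new nullary predicates. In Lemma~\ref{lem:early} we take
$\omega=\top\must s$ and $N=\emptyset$.

The auxiliary ground rules in those proofs are simulated as follows. In each
test, let $\bar a$ list without repetition the constants of the states
concerned, and let $m$ be a new predicate. \emph{Lift} a ground rule by
replacing $\bar a$ with variables $\bar x$ and adding
$m(\bar x)\wedge\delta(\bar x)$ to its body. No step changes an $m$-atom. So,
on an input whose only $m$-atom is $m(\bar a)$, a lifted rule acts exactly
as the ground rule does. The set $K$ of Lemma~\ref{lem:F} is now infinite,
and in its place we use the rules
\[
m(\bar x)\wedge\delta(\bar x)\wedge Y(\bar x)\wedge p(\bar y)\wedge
[\,p(\bar y)\notin Y(\bar x)\,]\may z ,
\]
one for each predicate $p$ of $L$. The bracket is a positive Boolean
combination of inequalities, so these split into finitely many rules of the
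language. On the same inputs they act exactly as $K$ does.

The three entailments on which the tests rest must hold for all inputs,
whatever their $m$-atoms. Consider a step of the lifted permissive $r$,
taken at a tuple $\bar a'$ of distinct constants.
\begin{itemize}
\item In Lemma~\ref{lem:I}, the step leads to a state that violates the
  $\bar a'$-instance of the prohibition.
\item In Lemma~\ref{lem:F}, $Y(\bar a')$ is not a model of $R$, by
  genericity. Every model including it contains a further atom of $L$, so
  $z$ can be added last.
\item In Lemma~\ref{lem:early}, the $\bar a'$-instance of $A\must s$ puts
  $s(\bar a')$ in the outcome, so $b$ can be added last.
\end{itemize}
In each case the step is safe, and the entailment holds. After applying
monotonicity, each proof uses a single input, to which we add $m(\bar a)$.
The rules $X\may u$ at the end of Lemma~\ref{lem:P} are lifted in the same
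way. The arguments are otherwise unchanged.
\end{proof}

Inequalities and infinite disjunctions disappear when we start from rules
with first-order conditions. Fix a unary predicate $o$. A state $Y$
determines a finite structure $\mathfrak A_Y$, with domain
$\{a\mid o(a)\in Y\}$ and with the relations that $Y$ induces on it. A
\emph{condition} is a first-order formula $\varphi(\bar x)$ without equality
or constants, over predicates of positive arity other than $o$. We say that
$\varphi(\bar a)$ \emph{holds in $Y$} if the domain is nonempty, contains
$\bar a$, and $\mathfrak A_Y\models\varphi(\bar a)$.

Call a quantified geometric rule \emph{ordinary} if it has finitely many
disjuncts and no inequalities. For a set $\Delta$ of conditions, let
$\LL_\Delta$ consist of the ordinary rules and the rules obtained from them
by conjoining a member of $\Delta$ to the body. An instance licenses its
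disjuncts at the states where its body holds. Its models are the states in
which the body fails or some disjunct is included.

We use Rossman's theorem~\cite{Ros08}: a first-order sentence in a finite
relational signature that is preserved under homomorphisms between finite
structures is equivalent, on finite structures, to an existential positive
sentence. We count $\top$ and $\bot$ as existential positive.

\begin{theorem}[First-order conditions]\label{thm:rossman}
$\LL_\Delta$ has a sound and complete calculus if and only if every member
of $\Delta$ is equivalent on finite structures to an existential positive
formula. In that case each rule of $\LL_\Delta$ is equivalent to a finite
set of ordinary rules.
\end{theorem}

\begin{proof}
Write an existential positive condition as a disjunction of existentially
quantified conjunctions. A rule with this condition splits into one rule for
each disjunct. The quantified variables become body variables, $o$-atoms
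express the requirements on the domain, and equalities are removed by
identifying variables. The resulting ordinary rules together have the steps
and models of the given rule. Lemma~\ref{lem:geo} and
Corollary~\ref{cor:sufficient} now give a calculus.

Conversely, let entailment be monotone. Suppose that $\varphi\in\Delta$ and
that $\varphi(\bar a)$ holds in $Y$, and let $s=p(\bar c)$ be any atom. For
new predicates $m,n,b,q$, the last two nullary, we have
\[
\{\,m(\bar y)\must p(\bar y),\ \ m(\bar y)\wedge p(\bar y)\may b\,\}
\models m(\bar y)\may b ,
\]
since $b$ can be added last. Adjoin
$b\wedge n(\bar x)\wedge\varphi(\bar x)\may q$ and take the input
$Y\cup\{m(\bar c),n(\bar a)\}$. With the entailed rule we can add $b$, $q$
and $s$, in that order, and obtain an outcome containing $q$. Without it,
$b$ can be added only when $s$ is present, and $q$ only afterwards. Hence
$\varphi(\bar a)$ holds in $Y+s$. By iteration it holds in every state
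including $Y$.

Let $h:\mathfrak A\to\mathfrak B$ be a homomorphism of finite structures
with $\mathfrak A\models\varphi(\bar a)$. On the disjoint union of their
domains, let $g$ be $h$ on the first part and the identity on the second.
Let $\mathfrak B'$ carry the inverse images under $g$ of the relations of
$\mathfrak B$. Every element and every fact of $\mathfrak A$ belongs to
$\mathfrak B'$, so $\mathfrak B'\models\varphi(\bar a)$ by the preceding
paragraph. The surjection $g$ preserves and reflects the relations, and
hence, by induction, all formulas without equality. Thus
$\mathfrak B\models\varphi(h\bar a)$.

For new unary predicates $P_i$, the sentence
$\exists\bar x\,(\bigwedge_iP_i(x_i)\wedge\varphi(\bar x))$ is therefore
preserved under homomorphisms between finite structures. Rossman's theorem
gives an existential positive equivalent, which we take not to use the
variables $\bar x$. Replacing each $P_i(y)$ in it by $y=x_i$ yields the
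required formula.
\end{proof}

\subsection{Answer sets}
\label{sec:asp}

The steps of a procedure cannot consult the eventual outcome. Default
negation in answer set programming does consult it, so
Theorem~\ref{thm:main} does not apply there. The corresponding question
about compositionality has a different answer, which we now determine.

We work over a finite set of atoms containing those of the formulas under
discussion. For a finite set $\Gamma$ of propositional formulas, write
$Y\le_\Gamma X$ if $Y\subseteq X$ and $(Y,X)$ is a here-and-there model of
$\Gamma$~\cite{LPV01}. This relation is the intersection of the relations
$\le_\varphi$ for $\varphi\in\Gamma$. If $Y\le_\Gamma X$, then
$X\le_\Gamma X$, and the latter says that $X$ is a classical model.

A set $X$ is an \emph{answer set} of $\Gamma$ with facts $A$ if $X$ is the
one and only $Y\supseteq A$ with $Y\le_\Gamma X$. Two theories are
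\emph{uniformly equivalent} if they have the same answer sets for all $A$.
Equivalently, they have the same classical models $X$ and, for each of
these, the same maximal elements of
$\{Y\subsetneq X\mid Y\le X\}$; cf.~\cite{EFW07}. They are \emph{strongly
equivalent} if they have the same answer sets after any further formulas are
added to both. This holds if and only if they have the same relation
$\le$~\cite{LPV01}.

\begin{definition}
A formula or theory has the \emph{tower property} if its relation $\le$
satisfies:
\begin{enumerate}[label=(T\arabic*)]
\item if $Y\le X$, then $Y\le Y$;
\item if $Y\subseteq Z\le X$, then $Y\le X$ if and only if $Y\le Z$.
\end{enumerate}
\end{definition}

\begin{theorem}[Uniform and strong equivalence]\label{thm:asp}
Let $\mathcal F$ be a set of propositional formulas that contains $p$ and
$q\to p$ for distinct atoms $p,q$, and is closed under substituting atoms,
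$\top$ and $\bot$ for atoms. Uniform and strong equivalence coincide on the
finite subsets of $\mathcal F$ if and only if every member of $\mathcal F$
has the tower property. The formulas with this property form the largest
such set.
\end{theorem}

\begin{proof}
The tower property passes from formulas to theories. Given this property and
$Y\subsetneq X$, we have $Y\le X$ if and only if $Y\le Z$ for some maximal
$Z\subsetneq X$ with $Z\le X$. By induction on $|X|$, uniformly equivalent
theories with the property have the same relation $\le$.

Suppose that $\varphi\in\mathcal F$ violates (T1) at $Y\le X$. Substitute
$\top$ for the atoms of $Y$, $q$ for those of $X\setminus Y$, and $\bot$ for
the rest. The resulting formula $\psi$ has $\emptyset\le_\psi\{q\}$, but
$\emptyset$ is not a model of it. Over $\{p,q\}$, the theories
$\{\psi,\,q\to p\}$ and $\{\psi,\,p\}$ have the single model $\{p,q\}$, with
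$\{p\}$ as the only maximal set strictly below it. They are uniformly
equivalent, but only the first has $\emptyset\le\{p,q\}$.

Suppose next that $\varphi$ satisfies (T1) and violates (T2) at
$Y\subseteq Z\le X$. Then $Y,Z,X$ are distinct models. Substitute $\top$ for
the atoms of $Y$, $p$ for those of $Z\setminus Y$, $q$ for those of
$X\setminus Z$, and $\bot$ for the rest, obtaining $\psi$. The models of
$\Gamma=\{\psi,\,q\to p\}$ are $\emptyset$, $\{p\}$ and $\{p,q\}$. Its
strict pairs are $\{p\}\le\{p,q\}$ and exactly one of $\emptyset\le\{p\}$
and $\emptyset\le\{p,q\}$.

In the first case, $\Gamma$ is uniformly but not strongly equivalent to
$\{q\to p\}$. In the second, $\psi[\bot/q]$ has the models $\emptyset$ and
$\{p\}$ but lacks the pair $\emptyset\le\{p\}$. Adding it to $\Gamma$
removes just the non-maximal pair $\emptyset\le\{p,q\}$. Again we have
theories that are uniformly but not strongly equivalent.

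Finally, $p$ and $q\to p$ have the tower property. Substitution preserves
it, because a substitution pulls $\le$ back along a map on sets of atoms
that preserves inclusion.
\end{proof}

For positive disjunctive programs, $Y\le X$ just says that $Y\subseteq X$
are both models. The theorem thus contains the coincidence of the two
equivalences proved for these programs in~\cite{EFW07}. It also covers
\klone. Translate the licence of $c$ by a body $B$ as
$\bigwedge B\to(c\vee\neg c)$, and the demand of $B\must C$ as
$\neg(\bigwedge B\wedge\neg\bigvee C)$. Then $Y\le X$ says that $X$ is a
model and that no step adds an atom of $X\setminus Y$ to $Y\subseteq X$.
Answer sets are outcomes, and the tower property holds. Consequently the two
kinds of program can be mixed without separating uniform from strong
equivalence.

% ---------------------------------------------------------------------------
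\section{Philosophical Significance}
% ---------------------------------------------------------------------------

A reconstruction of Kant's logic can be complete in two senses: it may omit
no valid inference, or it may omit no admissible form.
Theorem~\ref{thm:main} connects them. Suppose that rules are state-based
procedures, that any rule can be made conditional, and that admissibility
means retaining a complete calculus. Then the only thing that can be added
to \klone{} is the simultaneous performance of several acts.
Theorem~\ref{thm:dichotomy} shows that, where acts accumulate, one need not
begin with Kant's forms to arrive at them. Simple permissions and one
obligation, of whatever shape, are enough.

Several modelling decisions thereby become consequences. By Inclusion, a
given act cannot be missing from the outcome. Fulfilment is a form of the
principle that ought implies can: a rule must supply the means of meeting
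its own demands. By Persistence, a further act can take a permission away
only by making its exercise incompatible with the rules. This supports the
treatment of negation in KL$_2$, where a negated atom is a further act and
not the mere absence of one.

Persistence also explains why a disjunctive imperative continues to license
its alternatives once it has been fulfilled. If $\top\must p\vee q$ ceased
to act as soon as $p$ or $q$ was present, then $\{q\}$ would be an outcome
from $\emptyset$, while no outcome from $\{p\}$ would contain $q$, although
$\{p,q\}$ is a model. No language containing this procedure and \klone{} has
a complete calculus.

Presa, D'Asaro and Badino point out that compactness fails for finite
outcomes, which obstructs one route from the operational semantics to that
of Achourioti and van Lambalgen~\cite[\S9]{PDB26}. Theorems~\ref{thm:fo}
and~\ref{thm:rossman} supply a different connection. They reach geometric
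logic while keeping every set of acts finite. Thus a requirement on the
validity of judgements and a requirement on inference among procedures
select the same shape of formula. This agreement concerns two formal
reconstructions, and we do not attribute either argument to Kant.

% ---------------------------------------------------------------------------
\section{Conclusion}
% ---------------------------------------------------------------------------

A language of finitary state-based procedures that extends \klone, and is
closed under renaming and hypotheticals, has a sound and complete calculus
for finite rule sets exactly when its procedures are geometric up to
equivalence. The six rules of Fig.~\ref{fig:calculus} then serve for it
after translation. Geometric form is also forced in the two first-order
settings considered, and the tower property plays the corresponding role for
propositional answer sets. The proofs have not been mechanized.

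Two classifications remain open. One concerns languages that allow
retraction and do not contain \klone. The other concerns procedures with
private memory, whose steps may depend on the order in which earlier acts
were performed.

\end{document}
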